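# Fourier-Sparse Signal Estimation below the Diffraction Limit in Any Convex Planar Window: Nearly Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Liu and Song reconstruct a signal with $k$ off-grid frequencies, in any constant dimension, from nearly $k$ noisy samples. Their observation window must be long compared with the inverse frequency gap. We ask what reconstruction costs in a short window, and answer the question for every convex window in the plane.

Up to polylogarithmic factors, the sample complexity is $k$ times the expected number of vertices of the convex hull of $k$ random points in the window. It is nearly linear on a square, and it is $k^{4/3}$ on a disc, which is the worst case. The lower bound holds for adaptive algorithms, already when the diameter of the window is a constant fraction of the inverse gap. The matching algorithm is non-adaptive. For constant accuracy, its running time also meets the lower bound up to polylogarithmic factors.

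## 1 Introduction

An imaging system sees the Fourier transform of a scene only inside a bounded window, which for a round lens is a disc. If the window is small, nearby point sources cannot be told apart. One can still try to reconstruct the signal inside the window from a few noisy measurements.

The problem is as follows. Let $x^*(t)=\sum_{j=1}^k v_je^{2\pi i f_j\cdot t}$, where $f_j\in\mathbb R^2$ and $|f_j|\le F$. Let $\eta$ be the least distance between two frequencies. The window is a convex body $\Omega\subset\mathbb R^2$, and its diameter $T$ is the *duration*. An algorithm may sample $x=x^*+g$ at any points of $\Omega$, where the noise $g$ is arbitrary. With $\|y\|_\Omega^2:=\frac1{|\Omega|}\int_\Omega|y|^2$, it must output $x'$ such that

$$\|x'-x^*\|_\Omega^2\le\mathcal C^2\big(\|g\|_\Omega^2+\delta\|x^*\|_\Omega^2\big).\tag{1}$$

On a square, Jin, Liu and Song [JLS23] obtain such a guarantee from $\widetilde O(k)$ samples when $T\gtrsim\eta^{-1}\sqrt k\log(k/\delta)$. Here $\widetilde O$ hides powers of $\log(k(2+FT)/\delta)$. At that duration a disc is as good as a square, since the tones can be recovered from an inscribed square. On an interval, $\widetilde O(k)$ samples are now known to suffice at any duration [CCSW26]. This suggests the following question.

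> *What does signal estimation cost in the plane when the duration requirement is dropped, and does the shape of the window matter?*

| Refs | Window | Duration | # Samples |
|---|---|---|---|
| [JLS23] | square | $T\gtrsim\eta^{-1}\sqrt k\log(k/\delta)$ | $\widetilde O(k)$ |
| [SSWZ23] | interval | any | $\widetilde O(k^4)$ |
| [CCSW26] | interval | any | $\widetilde O(k)$ |
| This paper | disc | any | $\widetilde\Theta(k^{4/3})$ |
| This paper | any planar convex body | any | $\widetilde\Theta(\mathcal Q_\Omega(k))$ |

*Table 1: Signal estimation for small constant $\delta$. The quantity $\mathcal Q_\Omega(k)$ is defined below.*

### 1.1 Our results

A *cap* is the intersection of $\Omega$ with a closed half-plane. The *wet part* $\mathrm{Wet}(\varepsilon)$ is the union of all caps of area at most $\varepsilon|\Omega|$. Define

$$\mathcal Q_\Omega(k):=k^2\cdot\frac{|\mathrm{Wet}(1/k)|}{|\Omega|}.$$

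**Theorem 1.1** (Informal lower bound, see Theorem 3.4). *For constant $\mathcal C$ and small $\delta$, every algorithm achieving (1) takes $\gtrsim\mathcal Q_\Omega(k)$ samples. This remains true under the promise $T\ge c/\eta$, for a constant $c>0$.*

**Theorem 1.2** (Informal upper bound, see Theorem 6.2). *With no assumption on $\eta$, $\widetilde O(\mathcal Q_\Omega(k))$ non-adaptive samples determine a $k$-sparse $x'$ satisfying (1) with $\mathcal C=O(1)$. A piecewise trigonometric $x'$ satisfying (1) can be computed in time $\widetilde O(\mathcal Q_\Omega(k)/\delta)$.*

**Remark 1.3.** In the unit disc, $\mathrm{Wet}(1/k)$ is an annulus of width $\asymp k^{-2/3}$, so $\mathcal Q\asymp k^{4/3}$. In a square, $\mathcal Q\asymp k\log k$. All planar convex bodies lie between these two (see [BL88]). By the theorem of Bárány and Larman [BL88] and Efron's identity [Efr65], $\mathcal Q_\Omega(k)/k$ is comparable to the expected number of vertices of the convex hull of $k$ uniform points in $\Omega$. Our proofs do not use these facts.

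**Preliminary discussion.** The last term of (1) is the usual one when no gap is assumed [CKPS16]. The paper [JLS23] uses $\delta\sum_j|v_j|^2$ instead. Since $\|x^*\|_\Omega^2\le k\sum_j|v_j|^2$, our sample upper bound covers that version too. The lower bound does not, unless $\delta$ is exponentially small, because the amplitudes of the hard signals may be exponentially larger than their norm.

### 1.2 Related works

**Separated frequencies.** The sampling model is due to Price and Song [PS15], and [JLS23] extends it to constant dimension. Round windows appear in work on Airy disks [CM21] and on high-dimensional sparse Fourier transforms [KKLZ26]. These works aim to recover the individual tones.

**Arbitrary frequencies.** On an interval, Chen, Kane, Price and Song [CKPS16] gave the first polynomial-time algorithm, later improved in [SSWZ23]. The closest work to our upper bound is that of Cai, Chen, Shao and Wang [CCSW26]. They bound the $\ell_1$ norm of the coefficients of a sparse signal in a fixed basis, and then apply a discrete sparse FFT. We follow that plan, with a different system of functions and a different proof of the $\ell_1$ bound.

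On $d$-dimensional cubes, [GSS+22] bounds the ratio of peak to average energy by $k^{O(d)}$. We know of no earlier publication giving a lower bound $k^{1+\Omega(1)}$ for a planar window.

### 1.3 Our techniques

#### 1.3.1 Lower bound

**The obstacles.** Noise can erase a signal everywhere except where its energy is concentrated. So we want many sparse signals concentrated on disjoint sets. A direct construction of a spike of size $\frac1k\times\frac1k$ uses about $k^2$ frequencies.

**Our approach.** At every point of $\mathrm{Wet}(1/k)$, we build such a spike from $O(k)$ frequencies. We integrate plane waves along a curve that sweeps a $k\times k$ square of frequencies many times. The aliases of the resulting spike fall almost entirely outside $\Omega$. The curve extends holomorphically to an annulus, and is real again on an inner circle. Moving the integral there and applying the trapezoid rule leaves $O(k)$ real frequencies. The idea is related to Berry's representation of evanescent waves by real plane waves [Ber94].

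#### 1.3.2 Upper bound

**The obstacles.** On a parallelogram, a windowed $k$-sparse signal has about $k$ significant Fourier coefficients. But its energy can sit within distance $k^{-2}$ of the boundary, and tiling a disc that closely takes about $k$ pieces. This gives only $k^2$ samples.

**Our approach.** We show that a small piece of area $a$ sees only about $k^{4/3}a^{1/3}$ of the $k$ dimensions of the signal space. Because the frequencies are real, differentiation on that space is nearly diagonal in trace norm, with an error controlled by a boundary integral. A splitting into low and high frequencies, as in Rumin's proof of the Lieb–Thirring inequality [Rum11], then gives the bound. The exponent $1/3$ matches the geometry: cube roots of areas of disjoint caps have a bounded sum.

### Roadmap

Section 2 collects notation and tools. Section 3 proves the lower bound. Section 4 bounds the leverage of small sets, and Section 5 turns this into local sparsity. Section 6 gives the algorithm, and Section 7 lists open questions.

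## 2 Preliminaries

### 2.1 Notations

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. We write $B(z,\rho)$ for a closed disc and $e_\lambda(t):=e^{i\lambda\cdot t}$, so that $\lambda=2\pi f$. A signal is *$k$-sparse* if it is a combination of at most $k$ functions $e_\lambda$ with real $\lambda$. We assume $k\ge2$. Note that $\mathcal Q_\Omega(k)\ge k$ and $\mathcal Q_\Omega(2k)\le4\mathcal Q_\Omega(k)$.

The operator, Hilbert–Schmidt and trace norms satisfy $\|Y\|_{\rm HS}^2\le\|Y\|_{\rm op}\|Y\|_{\rm tr}$.

Sparsity, the guarantee (1) and $\mathcal Q_\Omega$ are affine invariant. By John's theorem we assume in all proofs that

$$B(0,1)\subseteq\Omega\subseteq B(0,2).$$

The bound $|f_j\cdot(t-t')|\le FT$ for $t,t'\in\Omega$ survives affine changes of variables.

### 2.2 Analytic and algorithmic tools

Fix a smooth $\beta:[-\pi,\pi]\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$. Integration by parts gives the first fact.

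**Fact 2.1** (Non-stationary phase). *Suppose that a real function $\varphi$ on $[-\frac12,\frac12]$ has $|\varphi'|\ge R$, and $|\varphi^{(j)}|\lesssim R$ for $2\le j\le5$. Then $|\int\beta e^{i\varphi}|\lesssim R^{-p}$ for $p\le4$.*

**Fact 2.2** (Turán–Nazarov [Naz93]). *Let $y$ be an $n$-sparse signal of one variable, and let $E$ be a subset of positive measure of an interval $I$. Then $\sup_I|y|\le(C|I|/|E|)^{n-1}\sup_E|y|$.*

Take $I=[-2,2]$, and let $E$ be the part of $[-\frac1{16},\frac1{16}]$ where $|y|^2$ is at most twice its mean on that interval. Applying the result in each variable shows that every $n$-sparse planar signal satisfies

$$\int_{B(0,2)}|y|^2\le e^{O(n)}\int_{B(0,1/8)}|y|^2.\tag{2}$$

**Fact 2.3** (Sparse FFT [HIKP12]). *Let $N$ be a power of two, $1\le m\le N/2$ and $u\in\mathbb C^N$. A non-adaptive algorithm running in time $O(m\log(N/m)\log(N/\delta))$ returns $\hat u'$ such that, with probability at least $2/3$,*
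$$\|\hat u'-\hat u\|_2\le C\min_{m\text{-sparse }z}\|z-\hat u\|_2+\delta\|\hat u\|_2.$$

## 3 Spikes in the wet part

The lower bound rests on the following lemma.

**Lemma 3.1** (Spike). *There are constants $A_0\ge4$ and $0<q_0\le1/100$ with the following property. Let $M\ge A\ge A_0$ be integers, let $0<q\le q_0$, and let $z\in\mathrm{Wet}(1/M)$. Then there is a nonzero signal $y$ such that:*

- **Property I:** *$y$ is $O(AM)$-sparse. Its frequencies have norm $O(qM)$ and mutual distances $\gtrsim q/A$.*
- **Property II:** *$\int_{\Omega\setminus B(z,21A/M)}|y|^2\lesssim A^{-2}\int_\Omega|y|^2$.*

### 3.1 Building-block functions

The function $\gamma(\zeta):=i\frac{1-\zeta}{1+\zeta}$ has positive imaginary part in the unit disc, and $\gamma(e^{i\theta})=\tan(\theta/2)$. Its classical analogue for an annulus, the Villat kernel, is

$$\Gamma_q(\zeta):=\gamma(\zeta)+R_q(\zeta),\qquad R_q(\zeta):=2i\sum_{m\ge1}\frac{(-1)^mq^{2m}}{1-q^{2m}}(\zeta^m-\zeta^{-m}).$$

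It is holomorphic for $q^2<|\zeta|<1$.

**Claim 3.2.** *Let $q\le1/100$.*

- **Part (a):** *$\operatorname{Im}\Gamma_q\ge-3$ for $2q^2\le|\zeta|<1$.*
- **Part (b):** *$R_q(e^{i\theta})$ is real. It and its first five derivatives in $\theta$ are $O(q^2)$.*
- **Part (c):** *$\Gamma_q(qe^{i\theta})-i-4q\sin\theta$ is real. It and its derivative are $O(q^2)$.*

*Proof.* In the range of Part (a), $|R_q|\le\frac2{0.99}\sum_m(q^{2m}+2^{-m})\le3$. Part (b) follows from $i(\zeta^m-\zeta^{-m})=-2\sin m\theta$. For Part (c), expand $\gamma=i+2i\sum_{m\ge1}(-1)^m\zeta^m$ to get
$$\Gamma_q(qe^{i\theta})=i-4\sum_{m\ge1}\frac{(-1)^mq^m}{1-q^{2m}}\sin m\theta.\qquad∎$$

**Claim 3.3** (Profile in the normal direction). *For each $\tau_0\ge0$ there is a trigonometric polynomial $G_1$ of degree $n_1\lesssim1+\tau_0$, with $|G_1|\le2$, such that the coefficients*
$$c_m:=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\tau\tan(\sigma/2)}\,\overline{G_1(\sigma)}\,e^{-im\sigma}d\sigma$$
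*satisfy the following for every $\tau\ge0$, where $a:=\tau-\tau_0$.*

- **Part (a):** *$|c_0|\ge1/20$ if $|a|\le1$.*
- **Part (b):** *$|c_m|\lesssim a^{-2}$ if $|a|\ge 1$ and $|m|\le|a|/4$.*

*Proof.* Let $g_l$ be the Fourier coefficients of $G(\sigma):=\beta(\sigma)e^{i\tau_0\tan(\sigma/2)}$. Fact 2.1 gives $|g_l|\lesssim|l|^{-3}$ for $|l|>2\tau_0$. Let $G_1$ be the partial sum of degree $n_1:=\lceil2\tau_0\rceil+C_0$, where $C_0$ is a large integer constant. Then $|G_1-G|\lesssim n_1^{-2}$, so

$$c_m=\frac1{2\pi}\int\beta(\sigma)e^{i(a\tan(\sigma/2)-m\sigma)}d\sigma+O(n_1^{-2}).$$

For $m=0$ and $|a|\le1$, the first term has real part at least $0.07$. This gives Part (a). For $|m|\le|a|/4$, the derivative of the phase has modulus at least $|a|/4$. So Fact 2.1 gives Part (b) when $|a|\le20n_1$.

Suppose that $|a|>20n_1$. Since $a\ge-\tau_0$, we have $\tau\ge a>20n_1$. The function $e^{i\tau\gamma(\zeta)}=\sum_{j\ge0}L_j\zeta^j$ is bounded in the disc, and $\operatorname{Im}\gamma\ge\frac13$ on $|\zeta|=\frac12$. Hence $|L_j|\le2^je^{-\tau/3}$. Put $L_j:=0$ for $j<0$. Then
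$$|c_m|=\Big|\sum_{|l|\le n_1}\overline{g_l}L_{m+l}\Big|\le2\cdot2^{0.3\tau}e^{-\tau/3}\le2e^{-a/10},$$
where the second step uses $|g_l|\le1$ and $m+l\le0.3\tau$. ∎

### 3.2 Construction of the spike

The point $z$ lies in a cap of area exactly $|\Omega|/M$. After a rigid motion we have $0\in\Omega\subseteq[0,4]\times[-4,4]$, and the cap is $\Omega\cap\{t_1\le s\}$. Let $D$ be its diameter.

The cap contains $\frac s4\Omega$, and hence a disc of radius $s/4$. So its area is at least $\pi s^2/16$. It is also at least $sD/8$, since some point of the cap is at distance at least $D/2$ from the center of that disc. Finally, it is at most $4s$. As $\pi\le|\Omega|\le4\pi$, we obtain

$$\frac1{2M}\le s\le\frac8{\sqrt M},\qquad D\le\frac{101}{Ms}.$$

For $t\in\Omega$ write $(a,b):=M(t-z)$. Scaling $t$ toward the origin until it enters the cap shows that $|t|\le D\max\{1,t_1/s\}\le D(1+2|a|)$. Also $|z|\le D$. Therefore $|a|+|b|\le300(1+|a|)/s$.

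Set $r:=\lceil10^5A/s\rceil$. Then $r\ge\sqrt M$, and on all of $\Omega$,

$$|a|+|b|\le\frac r{100}\max\Big\{1,\frac{|a|}A\Big\}.\tag{3}$$

Define
$$h_0(\zeta):=\Gamma_q(\zeta),\qquad h_1(\zeta):=\Gamma_{q^r}(\zeta^r),\qquad h_2(\zeta):=\Gamma_q(i\zeta),$$
and let $H_j(\theta):=h_j(e^{i\theta})$. By Claim 3.2(b) these boundary values are real, and
$$H_0=\tan\tfrac\theta2+O(q^2),\qquad H_1=\tan\tfrac{r\theta}2+O(q^{2r}),\qquad H_2=\tan(\tfrac\theta2+\tfrac\pi4)+O(q^2).$$
On $[-\frac12,\frac12]$ the first five derivatives of $H_0$ and $H_2$ are $O(1)$. For small $q_0$ we also have there

$$|H_0|,|H_0'|\le1,\qquad|H_2-H_0|\le2,\qquad0.1\le H_2'-H_0'\le2.\tag{4}$$

Take $G_1$ from Claim 3.3 with $\tau_0:=Mz_1\le Ms$. Put $\psi:=b(H_2-H_0)-aH_0$, and define

$$X(t):=\int\beta(\theta)e^{i\psi(\theta)}\cdot e^{iMt_1\tan(r\theta/2)}\,\overline{G_1(r\theta)}\,d\theta.$$

We will find $y$ with Property I and $|y-X|\lesssim M^{-2}$ on $\Omega$. We then show that any such $y$ has Property II.

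### 3.3 Proof of Property I

For $t\in\Omega$ let
$$\Theta_t:=\exp\big(iM[\,t_1h_1+(4+t_2)h_2+(8-t_1-t_2)h_0\,]\big).$$
The three coefficients in the bracket are nonnegative and sum to $12$. By Claim 3.2(a), $|\Theta_t|\le e^{36M}$ for $2q^2\le|\zeta|<1$. On the unit circle $\Theta_t$ has unimodular boundary values, except at finitely many points.

Write $\Theta_t(\zeta)=\sum_{m\in\mathbb Z}p_m(t)\zeta^m$. By dominated convergence, the $p_m(t)$ are the Fourier coefficients of the boundary values. Together with Cauchy's estimate on $|\zeta|=2q^2$, this gives

$$|p_m|\le1,\qquad|p_{-m}|\le e^{36M}(2q^2)^m\qquad(m\ge0).\tag{5}$$

**Reduction to few coefficients.** Let
$$G_2:=\beta\cdot\exp\big(iM[(4+z_2)H_2+(8-z_1-z_2)H_0]\big).$$
Then
$$X(t)=\int\Theta_t(e^{i\theta})\,\overline{G_1(r\theta)G_2(\theta)}\,d\theta+O(Mq^{2r}).$$
The error is $O(M^{-2})$, because $r\ge\sqrt M$. By (4), the phase of $G_2$ has derivative at most $36M$. By Fact 2.1, replacing $G_2$ with its Fourier partial sum of degree $100M$ costs another $O(M^{-2})$.

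So, up to $O(M^{-2})$, the function $X$ is a combination of the $p_m$ with $|m|\le n$. Its coefficients are $O(1)$ and do not depend on $t$, and
$$n:=rn_1+100M\lesssim\frac As(1+Ms)+M\lesssim AM.$$

**The trapezoid rule.** Let $N:=4n$ and $\zeta_l:=qe^{2\pi il/N}$ for $0\le l<N$. For $|m|\le n$,
$$\frac1N\sum_l\zeta_l^{-m}\Theta_t(\zeta_l)=\sum_{j\in\mathbb Z}p_{m+jN}(t)\,q^{jN}=p_m(t)+O(2^{-N}).$$
For the second step, (5) bounds the terms with $j\ge1$ by $q^{jN}$. For $j\le-1$ we have $|m+jN|\ge\frac34|j|N$, so (5) bounds the term by $e^{36M}(2\sqrt q)^{|j|N}$. Here $N\ge400M$ and $2\sqrt q\le\frac15$.

Hence $X$ is within $O(M^{-2})$ of a combination $y$ of the $N$ functions $t\mapsto\Theta_t(\zeta_l)$. Each of these is a constant multiple of $e_{\lambda_l}$, where
$$\lambda_l:=M\,(h_1-h_0,\;h_2-h_0)(\zeta_l).$$
By Claim 3.2(c), all three $h_j$ have imaginary part $1$ on $|\zeta|=q$. So $\lambda_l$ is real. By the same claim, the $\lambda_l$ are equally spaced in $\theta$ on the curve
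$$4qM(-\sin\theta,\;\cos\theta-\sin\theta)+O(q^2M),$$
and the error term also has derivative $O(q^2M)$. For small $q_0$, this gives $|\lambda_l|\lesssim qM$ and $|\lambda_l-\lambda_{l'}|\gtrsim qM/N\gtrsim q/A$ for $l\ne l'$. ∎

### 3.4 Proof of Property II

Use Claim 3.3 with $\tau=Mt_1$. Expanding the last two factors in the definition of $X$ gives
$$X=\sum_mc_mI_m,\qquad I_m:=\int\beta(\theta)e^{i(mr\theta+\psi(\theta))}d\theta,$$
where $|c_m|\le2$ and $c_m$ depends only on $a$.

If $|m|\ge\max\{1,|a|/A\}$, then (3) and (4) give $|\psi'|\le|m|r/50$. Fact 2.1 then gives $|I_m|\lesssim|mr|^{-4}$. These terms sum to $O(r^{-4})=O(M^{-2})$.

Let $X_0$ be the sum of the remaining terms, so that $|y-X_0|\lesssim M^{-2}$ on $\Omega$. In the coordinates $(a,b)$ the window has area $O(M^2)$. Hence $|y-X_0|^2$ has integral $O(M^{-2})=O(A^{-2})$. We estimate $X_0$ on three regions.

**Case (i): $|a|>A$.** Substitute $u=H_2-H_0$ in $I_m$. By (4) and Plancherel's theorem, $\int_{\mathbb R}|I_m|^2db\lesssim1$. There are at most $3|a|/A$ terms, and each has $|c_m|\lesssim a^{-2}$ by Claim 3.3(b). Therefore $\int|X_0|^2db\lesssim(Aa)^{-2}$, and the region contributes $O(A^{-3})$.

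**Case (ii): $|a|\le A$ and $|b|>20A$.** Here $X_0=c_0I_0$, and $|\psi'|\ge|b|/20$ by (4). So $|X_0|\lesssim b^{-2}$, and the region contributes $O(A^{-2})$.

**Case (iii): $|a|,|b|\le\frac14$.** Here $|\psi|\le\frac34$, so $|I_0|\ge\frac13$. By Claim 3.3(a), $|X_0|\ge\frac1{60}$. This region and the rescaled window both contain $\frac1{16}(\Omega-z)$, which has area at least $\pi/256$. For large $A_0$, the integral of $|y|^2$ over the rescaled window is therefore $\gtrsim1$.

The first two cases cover $\Omega\setminus B(z,21A/M)$. This proves Lemma 3.1. ∎

### 3.5 The lower bound

**Theorem 3.4** (Formal version of Theorem 1.1). *Let $\mathcal C\ge1$, $0\le\delta\le1/(4\mathcal C^2)$ and $F>0$. Let $k$ be at least a large constant times $\mathcal C^2$. Suppose that an adaptive randomized algorithm takes at most $m$ samples, and achieves (1) with probability at least $2/3$ on every input. Then*
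$$m\gtrsim\mathcal C^{-4}\mathcal Q_\Omega(k).$$
*If $F\ge k/\mathrm{width}(\Omega)$, the same holds for algorithms that are only required to succeed when $\eta\ge c/(\mathcal CT)$, where $c>0$ is an absolute constant.*

*Proof.* Choose $A\asymp\mathcal C$ so that the factor in Property II is at most $1/(4\mathcal C^2)$. Choose $M\asymp k/A$, with $A\le M\le k$, so that the spikes are $k$-sparse. Choose $q$ small enough that they obey the band limit.

If $F\ge k/\mathrm{width}(\Omega)$, a small constant $q$ suffices. Distinct frequencies then satisfy $\max_{t,t'\in\Omega}(f-f')\cdot(t-t')\gtrsim1/A$. In the original coordinates this implies $\eta\gtrsim1/(AT)$.

Let $z_1,\dots,z_K$ be a maximal $43A/M$-separated subset of $\mathrm{Wet}(1/M)$. This set contains $\mathrm{Wet}(1/k)$, so maximality gives
$$K\gtrsim(M/A)^2|\mathrm{Wet}(1/k)|\gtrsim\mathcal C^{-4}\mathcal Q_\Omega(k).$$
The discs $B_j:=B(z_j,21A/M)$ are disjoint. On the input $x=0$, some $B_j$ is therefore sampled with probability at most $m/K$. Let $y$ be the spike at $z_j$, and consider the two inputs
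$$x^*=\pm y,\qquad g=\mp y\cdot\mathbf 1_{\Omega\setminus B_j}.$$
Success requires $\|x'\mp y\|_\Omega^2\le\frac12\|y\|_\Omega^2$, and no $x'$ satisfies this for both signs.

Both observed signals vanish outside $B_j$. With the same coins, the two runs agree whenever the run on $x=0$ avoids $B_j$. So the two success probabilities sum to at most $1+m/K$, and $m\ge K/3$. ∎

## 4 Leverage of small sets

This section proves Proposition 4.5, the main estimate for the upper bound.

### 4.1 Definitions

Fix the following data:

- a convex body $U$ with $B(0,\frac12)\subseteq U\subseteq B(0,2)$;
- numbers $\kappa\ge8$ and $\ell\ge1+\ln k$;
- a weight $w>0$ such that $\ln w$ is $\kappa$-Lipschitz and varies by at most $\ell$ on $U$;
- a set $\Lambda\subset\mathbb R^2$ of at most $k$ frequencies, with $V:=\operatorname{span}\{e_\lambda:\lambda\in\Lambda\}$.

Write $U_h:=\{t:B(t,h)\subseteq U\}$. The *leverage function* of a subspace of $L^2(U,w)$ with orthonormal basis $(\phi_j)$ is
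$$\sum_j|\phi_j(t)|^2=\max_{y\ne0}\frac{|y(t)|^2}{\int_U|y|^2w},$$
where $y$ ranges over the subspace. Let $\mathcal K$ be the leverage function of $V$.

**Definition 4.1** (Crowding number). For $\lambda\in\Lambda$, list the distances from $\lambda$ to the points of $\Lambda$ as $0=d_1<d_2\le\cdots$. Put
$$n(\lambda):=\max\{j:d_j\le20\ell j\}.$$
For $n\ge1$ let $V_n:=\operatorname{span}\{e_\lambda:n(\lambda)\le n\}$, with leverage function $\mathcal K_n$.

Order $\Lambda$ as $\lambda_1,\lambda_2,\dots$ by increasing crowding number. Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of $e_{\lambda_1},e_{\lambda_2},\dots$ in $L^2(U,w)$. Each $V_n$ is spanned by an initial segment of this basis.

### 4.2 Leverage near the boundary

**Lemma 4.2.** *If $n\ge\kappa\ell$, then $\int_{\partial U}\mathcal K_nw\lesssim kn$. Moreover $\int_{U\setminus U_h}\mathcal K_nw\lesssim knh$ for every $h>0$.*

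*Proof.* Let $\Phi_w(\rho)$ be the logarithm of the Gram determinant, in $L^2(\rho U,w)$, of the exponentials spanning $V_n$. Let $\Phi_1$ be the same quantity for the weight $1$.

**Step 1: $\Phi_1(1)-\Phi_1(\frac12)\lesssim kn$.** The unweighted determinant equals $\prod_j\min_y\int_{\rho U}|y|^2$, where $y$ ranges over $e_{\lambda_j}+\operatorname{span}\{e_{\lambda_l}:l<j\}$. Fix $j$, and let $y$ be the minimizer for $\rho=\frac12$.

For each $\mu\in\Lambda$ other than the $n(\lambda_j)$ points nearest to $\lambda_j$, apply the operator
$$y\mapsto\tfrac12\big(e^{-i\lambda_j\cdot v}y(\cdot+v)+e^{i\lambda_j\cdot v}y(\cdot-v)\big),\qquad v:=\frac\pi2\cdot\frac{\mu-\lambda_j}{|\mu-\lambda_j|^2}.$$
It multiplies $e_\lambda$ by $\cos((\lambda-\lambda_j)\cdot v)$, so it fixes $e_{\lambda_j}$ and removes $e_\mu$. The result $\tilde y$ lies in the same affine space as $y$ and has at most $n$ terms.

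By Definition 4.1, the shifts have total length at most $\sum_{l=2}^k\frac\pi{40\ell l}<\frac18$. Thus $\tilde y$ is an average of unimodular multiples of translates of $y$ by less than $\frac18$. By (2),
$$\int_U|\tilde y|^2\le e^{O(n)}\int_{B(0,1/8)}|\tilde y|^2\le e^{O(n)}\int_{B(0,1/4)}|y|^2\le e^{O(n)}\int_{U/2}|y|^2.$$
Multiplying over $j$ completes the step.

**Step 2: $\Phi_w'$ is almost decreasing.** This step adapts a translation argument familiar in one variable [BE06, EMM20]. Let $\nu$ be the outer normal of $U$, and let $d\sigma$ be arc length on $\partial U$ multiplied by $p\cdot\nu(p)\in[\frac12,2]$. Let $\mathcal K^\rho$ be the leverage function of $V_n$ in $L^2(\rho U,w)$. Polar coordinates and the identity $(\ln\det G)'=\operatorname{tr}(G^{-1}G')$ give

$$\Phi_w'(\rho)=\rho\int_{\partial U}\mathcal K^\rho(\rho p)\,w(\rho p)\,d\sigma(p).\tag{6}$$

Let $\frac12\le\rho'\le\rho\le1$ and $p\in\partial U$. By convexity, $\rho'U+(\rho-\rho')p\subseteq\rho U$. Since $V_n$ is translation invariant, $\mathcal K^\rho(\rho p)\le e^{2\kappa(\rho-\rho')}\mathcal K^{\rho'}(\rho'p)$. Hence

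$$\Phi_w'(\rho)\le2e^{4\kappa(\rho-\rho')}\Phi_w'(\rho'),\qquad\Phi_1'(\rho)\le2\Phi_1'(\rho').\tag{7}$$

**Step 3: conclusion.** Average the second inequality of (7) over $\rho'\in[\frac12,\frac58]$. By Step 1, $\Phi_1'\lesssim kn$ on $[\frac58,1]$.

The weighted Gram matrix lies between $\min_Uw$ and $\max_Uw$ times the unweighted one. So for $\rho\in[\frac34,1]$,
$$\Phi_w(\rho)-\Phi_w(\rho-\tfrac1\kappa)\le\Phi_1(\rho)-\Phi_1(\rho-\tfrac1\kappa)+k\ell\lesssim kn/\kappa.$$
Averaging the first inequality of (7) over $\rho'\in[\rho-\frac1\kappa,\rho]$ gives $\Phi_w'\lesssim kn$ on $[\frac34,1]$. At $\rho=1$ this is the first assertion.

For the second, note that $(1-2h)U\subseteq U_h$ and $\mathcal K_n\le\mathcal K^\rho$. If $h\le\frac18$, then (6) bounds the integral by $\int_{1-2h}^1\Phi_w'\lesssim knh$. If $h>\frac18$, use $\int_U\mathcal K_nw\le k$. ∎

### 4.3 Differentiation is nearly diagonal

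The operator $\partial_v:=v\cdot\nabla$ preserves the span of each initial segment of $(\phi_j)$. On $V_n$ its matrix is therefore $i\operatorname{diag}(\lambda_j\cdot v)+N_v$, where $N_v$ is strictly upper triangular.

**Lemma 4.3.** *If $n\ge\kappa\ell$, then $\|N_v\|_{\rm tr}\lesssim\ell kn|v|$.*

*Proof.* Let $|v|=1$. The diagonal is purely imaginary, so $N_v+N_v^*$ has the quadratic form
$$2\operatorname{Re}\langle\partial_vy,y\rangle=\int_{\partial U}|y|^2w\,(v\cdot\nu)-\int_U|y|^2\partial_vw.$$
Sum its absolute values over an orthonormal eigenbasis. By Lemma 4.2,
$$\|N_v+N_v^*\|_{\rm tr}\le\int_{\partial U}\mathcal K_nw+\kappa k\lesssim kn.$$

Taking the strictly upper triangular part of a matrix $Y$ of order at most $k$ increases the trace norm by a factor of at most $\lceil\log_2k\rceil$ (see [KP70]). Indeed, by repeated halving, that part is a sum of this many matrices $\sum_lP_lYP_l'$. Here $(P_l)$ and $(P_l')$ are families of disjoint coordinate projections. Each such matrix is the average of $(\sum_l\epsilon_lP_l)Y(\sum_l\epsilon_lP_l')$ over random signs. Apply this to $Y=N_v+N_v^*$. ∎

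Taking $w=1$, $\kappa=8$, $\ell=1+\ln k$ and $n=8k$ in the last two lemmas gives the following.

**Corollary 4.4.** *Every $y\in V$ satisfies*
$$\int_{U\setminus U_h}|y|^2\lesssim k^2h\int_U|y|^2,\qquad\|\nabla y\|_{L^2(U)}\lesssim\big(k^3+\max_j|\lambda_j|\big)\|y\|_{L^2(U)}.$$

### 4.4 The cube-root bound

**Proposition 4.5.** *For every measurable $E\subseteq U\setminus U_h$,*
$$\int_E\mathcal Kw\lesssim\ell\big(k^{4/3}|E|^{1/3}+k\kappa h\big).$$

*Proof.* Assume $|E|>0$, and put $n_0:=\kappa\ell$. By Lemma 4.2, the indices with $n(\lambda_j)\le n_0$ contribute $O(\ell k\kappa h)$. Divide the others into groups
$$\mathcal G_n:=\{j:n/2<n(\lambda_j)\le n\},\qquad n=2n_0,4n_0,\dots$$
A nonempty group has $n<2k$. By summing a geometric series, it suffices to prove

$$\sum_{j\in\mathcal G_n}\int_E|\phi_j|^2w\lesssim\ell kn^{1/3}|E|^{1/3}=\ell kn\varepsilon,\qquad\text{where }\varepsilon:=(|E|/n^2)^{1/3}.\tag{8}$$

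If $\varepsilon>1/\kappa$, then $n\varepsilon>1$ and (8) is trivial. So assume $\varepsilon\le1/\kappa$.

**Centers.** Choose a maximal set of frequencies of the group with mutual distances greater than $40\ell n$, and call them centers. The discs of radius $20\ell n$ about the centers are disjoint. By Definition 4.1, each contains more than $n/2$ points of $\Lambda$. So there are at most $2k/n$ centers.

For $j\in\mathcal G_n$ let $\mu_j$ be a center within $40\ell n$ of $\lambda_j$. For the other indices of $V_n$ let $\mu_j:=\lambda_j$. Put $Z_v:=i\operatorname{diag}(\mu_j\cdot v)$ on $V_n$. Lemma 4.3 gives
$$\|\partial_v-Z_v\|_{\rm tr}\lesssim\ell kn|v|.$$
For $t\in U_\varepsilon$ define
$$\tilde\phi_j(t):=\frac1{\pi\varepsilon^2}\int_{|v|\le\varepsilon}e^{-i\mu_j\cdot v}\phi_j(t+v)\,dv.$$

**High frequencies.** For $|v|\le\varepsilon$, let $S_v:V_n\to L^2(U_\varepsilon,w)$ send $y$ to $y(\cdot+v)$. Then $\|S_v\|_{\rm op}^2\le e$, the matrix $e^{-Z_v}$ is unitary, and
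$$S_ve^{-Z_v}-S_0=\int_0^1S_{\theta v}(\partial_v-Z_v)e^{-\theta Z_v}d\theta.$$
The left side has operator norm $O(1)$, and the right side has trace norm $O(\ell kn\varepsilon)$. So the squared Hilbert–Schmidt norm is $O(\ell kn\varepsilon)$. Averaging over $v$ gives

$$\sum_{j\in\mathcal G_n}\int_{U_\varepsilon}|\phi_j-\tilde\phi_j|^2w\lesssim\ell kn\varepsilon.\tag{9}$$

**Low frequencies.** Fix $t\in U_\varepsilon$ and a center $\mu$. For all $j$ with $\mu_j=\mu$, the value $\tilde\phi_j(t)$ is the inner product of $\phi_j$ with the same function
$$u\mapsto\frac{e^{i\mu\cdot(u-t)}\mathbf 1_{B(t,\varepsilon)}(u)}{\pi\varepsilon^2w(u)}.$$
Its squared norm in $L^2(U,w)$ is at most $e/(\pi\varepsilon^2w(t))$. Bessel's inequality, summed over the centers, gives

$$\sum_{j\in\mathcal G_n}|\tilde\phi_j(t)|^2w(t)\lesssim\frac k{n\varepsilon^2}.\tag{10}$$

By Lemma 4.2, the set $E\setminus U_\varepsilon$ contributes $O(kn\varepsilon)$ to (8). By (9) and (10), the rest of $E$ contributes $O(\ell kn\varepsilon+k|E|/(n\varepsilon^2))$. Since $k|E|/(n\varepsilon^2)=kn\varepsilon$, this proves (8). ∎

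## 5 Tiling and local sparsity

This section shows that $x^*$ is compressible on the pieces of a fixed tiling. Let $\delta\in(0,\frac12)$, $J:=\lceil\log_2(k^2/\delta)\rceil$ and $\ell:=10J$.

### 5.1 Geometric properties

Consider a boundary arc of a convex body, with length $l$ and total turning angle $\alpha$ at its interior points. The arc stays within distance $l\alpha$ of the line through its ends. For $\alpha\ge1$ this is trivial, and otherwise every tangent makes an angle at most $\alpha$ with that line. So the convex hull of the arc has area at most $l^2\alpha$, and lies within $l\alpha$ of the boundary.

**Claim 5.1.** *Let the triangles $\Delta_1,\Delta_2,\dots$ be inscribed in non-overlapping boundary arcs of a convex body $C$. Then $\sum_j|\Delta_j|^{1/3}\lesssim|C|^{1/3}$.*

*Proof.* This is a standard affine-perimeter estimate. By affine invariance, assume $B(0,1)\subseteq C\subseteq B(0,2)$. Hölder's inequality gives
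$$\sum_j(l_j^2\alpha_j)^{1/3}\le\Big(\sum_jl_j\Big)^{2/3}\Big(\sum_j\alpha_j\Big)^{1/3}\lesssim1.\qquad∎$$

For $j\ge2$, cut $\partial\Omega$ into $2^j$ *arcs of level $j$* at the polar angles in $2\pi2^{-j}\mathbb Z$. Each has length $O(2^{-j})$, since $B(0,1)\subseteq\Omega\subseteq B(0,2)$. For such an arc $I$, let $p_I$ be its first endpoint and $\alpha_I$ its turning angle. Let $\Delta_I$ be the triangle spanned by its ends and its angular midpoint.

**Lemma 5.2.** *At every level, $\sum_I\min\{k,\,k^{4/3}|\Delta_I|^{1/3}\}\lesssim\mathcal Q_\Omega(k)$.*

*Proof.* Cut $\partial\Omega$ into consecutive arcs whose convex hulls have area exactly $|\Omega|/k$, except that the last may have less. The hulls of area $|\Omega|/k$ are caps with disjoint interiors, and they lie in $\mathrm{Wet}(1/k)$. So there are at most $\mathcal Q_\Omega(k)/k+1\le2\mathcal Q_\Omega(k)/k$ arcs.

At most that many arcs $I$ contain a cut point in their interior, and each contributes at most $k$. Every other $I$ lies within one of the new arcs. By Claim 5.1, those within the same new arc contribute $O(k^{4/3}\cdot k^{-1/3})=O(k)$ in total. ∎

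### 5.2 Construction of the tiles

The endpoints of the arcs of level $2$ span a quadrilateral, which we split into two *central* triangles. Together with the nondegenerate $\Delta_I$ of levels $2\le j<J$, they partition a polygon. This polygon misses only points within $O(2^{-J})$ of $\partial\Omega$.

Give each triangle a budget and a weight. A central triangle has $r_\Delta:=k$ and $w_\Delta:=1$. For $\Delta=\Delta_I$ of level $j$, put
$$r_\Delta:=\min\big\{k,\;\ell(k^{4/3}|\Delta|^{1/3}+k\alpha_I)\big\},\qquad w_\Delta(t):=(1+2^j|t-p_I|)^{-2}.$$
Then $w_\Delta\gtrsim1$ on $\Delta$.

A disc of radius $\rho$ contains $O(1+2^j\rho)$ of the points $p_I$ of level $j$. So the weights of one level sum to $O(1)$ at every point. The turning angles of one level sum to at most $2\pi$. With Lemma 5.2 we get

$$\sum_\Delta w_\Delta\lesssim\ell,\qquad\sum_\Delta r_\Delta\lesssim\ell^2\mathcal Q_\Omega(k).\tag{11}$$

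Each triangle is the union of three parallelograms, on each of which two barycentric coordinates are at most $\frac12$. Identify such a parallelogram with $[0,1]^2$. Its *tiles* are the products of two intervals from the list $[2^{-l-1},2^{-l}]$, $[1-2^{-l},1-2^{-l-1}]$, where $1\le l\le J$.

Write $cP$ for the dilate of a tile $P$ about its center. Each triangle $\Delta$ has $O(\ell^2)$ tiles. Their doubles $2P$ lie in $\Delta$ and have bounded overlap. Apply Corollary 4.4 to $\Omega$, and to each parallelogram mapped onto $[-1,1]^2$. This gives

$$\int_{\Omega\setminus\bigcup P}|x^*|^2\lesssim k^22^{-J}\int_\Omega|x^*|^2\le\delta\int_\Omega|x^*|^2.\tag{12}$$

### 5.3 Fourier coefficients on a tile

For a tile $P$, let $E:=\frac32P$, and let $S$ be the translate of $\frac18P$ centered at the origin. Define $\omega_P:=|S|^{-1}\mathbf 1_E*\mathbf 1_S$. This function takes values in $[0,1]$, equals $1$ on $P$, and is supported in the interior of $2P$. Regard $2P$ as a torus, and take Fourier coefficients in the orthonormal basis of characters of $L^2(2P)$.

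**Lemma 5.3** (Local $\ell_1$ bound). *For every $k$-sparse $x^*$ and every tile $P$ of $\Delta$,*
$$\big\|\widehat{x^*\omega_P}\big\|_1^2\lesssim r_\Delta\int_\Omega|x^*|^2w_\Delta.$$

*Proof.* Let $V$ be spanned by the exponentials of $x^*$. Take any body $U$ and weight $w$. Let $(\phi_j)$ be an orthonormal basis of $V$ in $L^2(U,w)$, with leverage function $\mathcal K$. Translation invariance of $V$ gives
$$x^*(u+v)=\sum_j\phi_j(u)c_j(v),\qquad\sum_j|c_j(v)|^2=\int_U|x^*(u+v)|^2w(u)\,du.$$
Hence $x^*\omega_P=|S|^{-1}\sum_j(\phi_j\mathbf 1_E)*(c_j\mathbf 1_S)$.

On the torus, $\|\widehat{y_1*y_2}\|_1\le|2P|^{1/2}\|y_1\|_2\|y_2\|_2$. Apply this to each term and use Cauchy–Schwarz in $j$. Since $|2P|=256|S|$,

$$\big\|\widehat{x^*\omega_P}\big\|_1^2\le256\int_E\mathcal K\cdot\max_{v\in S}\int_U|x^*(u+v)|^2w(u)\,du.\tag{13}$$

First take $U=E$ and $w=1$. Then $\int_E\mathcal K\le k$, and (13) is $O(k\int_\Delta|x^*|^2)$. This proves the lemma whenever $r_\Delta=k$.

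Next let $\Delta=\Delta_I$ have level $j$. Take $U:=\{u:u+S\subseteq\Omega\}$, $w:=w_\Delta$ and $\kappa:=2^{j+1}$. Since $S\subseteq B(0,\frac14)$, the conditions of Section 4.1 hold, and $E\subseteq U\subseteq\Omega$.

The triangle lies within $O(2^{-j}\alpha_I)$ of $\partial\Omega$, so $E\subseteq U\setminus U_h$ for some $h\lesssim2^{-j}\alpha_I$. Since $w\gtrsim1$ on $E$, Proposition 4.5 gives
$$\int_E\mathcal K\lesssim\ell(k^{4/3}|\Delta|^{1/3}+k\alpha_I).$$
Finally, $|v|\lesssim2^{-j}$ for $v\in S$, so $w(u)\lesssim w(u+v)$. The last factor in (13) is therefore $O(\int_\Omega|x^*|^2w_\Delta)$. ∎

## 6 Sparse recovery

We count operations on real numbers. The list of tiles that receive samples does not depend on the signal, and we treat it as precomputed.

### 6.1 Recovery on one tile

The next lemma is a standard rank-one lattice reduction (compare [GIKV20]).

**Lemma 6.1.** *Let $n$ be a power of two, $1\le m\le n^2/2$ and $h\in L^2(\mathbb R^2/\mathbb Z^2)$. Let $\varepsilon$ be the distance from $h$ to the $m$-term trigonometric polynomials with frequencies in $(-n/2,n/2]^2$. With $m\log^{O(1)}(n/(\delta p))$ non-adaptive samples and time, one finds a trigonometric polynomial $y'$ such that $\|y'-h\|^2\lesssim\varepsilon^2+\delta\|h\|^2$ with probability at least $1-p$.*

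*Proof.* Let $y$ attain the distance $\varepsilon$. Choose a uniform point $t_0$ of the torus, and restrict functions to the points $t_0+l(1,n)/n^2$ with $0\le l<n^2$.

The map $(f_1,f_2)\mapsto f_1+nf_2$ is a bijection from the frequency box onto $\mathbb Z/n^2\mathbb Z$. So restriction maps the polynomials with frequencies in the box onto $\mathbb C^{n^2}$, and preserves mean square and Fourier sparsity.

By Markov's inequality, the restriction of $h-y$ has mean square at most $20\varepsilon^2$ with probability at least $0.95$. Fact 2.3 therefore gives the required $y'$ with probability at least $0.6$.

Repeat $O(\log(1/p))$ times, so that more than half of the candidates are good with probability $1-p$. Output the candidate with the smallest ball around it that contains more than half of them. This at most triples the error. The distances are computed from the coefficients by Parseval's identity. ∎

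### 6.2 Algorithm and performance guarantees

**Algorithm 1: TileRecovery.**

1. For each tile $P$ of each triangle $\Delta$, set $m_P:=\lfloor\ell^3r_\Delta/\delta\rfloor$.
2. If $m_P=0$, set $y_P':=0$. Otherwise let $y_P'$ be the output of Lemma 6.1 for $x\omega_P$ on $2P$, with sparsity $m_P$.
3. Let $x'(t):=y_P'(t)$ for the first tile $P$ containing $t$, and $x'(t):=0$ if there is none.

**Theorem 6.2** (Formal version of Theorem 1.2). *Let $\delta,p\in(0,\frac12)$ and $L:=\log\frac{k(2+FT)}{\delta p}$. Each of the following achieves (1) with probability at least $1-p$, with an absolute constant $\mathcal C$ and non-adaptive samples.*

- **Part (a):** *TileRecovery, which uses $\delta^{-1}\mathcal Q_\Omega(k)L^{O(1)}$ samples and time.*
- **Part (b):** *An estimator with $k$-sparse output, which uses $\mathcal Q_\Omega(k)L^{O(1)}$ samples.*

*Proof of Part (a).* Removing the $m$ largest entries of a sequence $c$ leaves squared $\ell_2$ norm at most $\|c\|_1^2/(m+1)$. By Lemma 5.3 and (11), the squared errors of the best $m_P$-term approximations of the functions $x^*\omega_P$ sum to
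$$\lesssim\sum_\Delta\ell^2\cdot\frac\delta{\ell^3}\int_\Omega|x^*|^2w_\Delta\lesssim\delta\int_\Omega|x^*|^2.$$

To bound the frequencies, map $2P$ onto $[-1,1]^2$. Then $\omega_P$ is $O(1)$-Lipschitz, and Corollary 4.4 gives
$$\|\nabla(x^*\omega_P)\|_2\lesssim(k^3+FT)\|x^*\|_{L^2(2P)}.$$
Choose a sufficiently large power of two $n$, polynomial in $k(2+FT)/\delta$. Discarding the coefficients outside $(-n/2,n/2]^2$ then costs at most $\delta\int_{2P}|x^*|^2$.

By (11), $\sum_Pm_P\lesssim\ell^7\mathcal Q_\Omega(k)/\delta$. Run Lemma 6.1 with this $n$ and failure probability $p/\sum_Pm_P$. This gives the stated cost, and all calls succeed with probability at least $1-p$. Since the doubled tiles have bounded overlap,
$$\sum_P\int_{2P}|y_P'-x\omega_P|^2\lesssim\int_\Omega\big(|g|^2+\delta|x^*|^2\big).$$
On $P$ we have $x\omega_P=x^*+g$. Adding (12) for the uncovered points proves (1). ∎

*Proof of Part (b).* Start with $x_0:=0$. Given a $k$-sparse $x_j$ within the band limit, apply Part (a) to $x-x_j$, with fresh samples, sparsity $2k$ and a small constant in place of $\delta$. Adding $x_j$ to the output gives $\tilde x$ with
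$$\|\tilde x-x^*\|_\Omega\le O(\|g\|_\Omega)+\tfrac16\|x_j-x^*\|_\Omega.$$
Let $x_{j+1}$ be a $k$-sparse signal within the band limit whose distance to $\tilde x$ is within $\sqrt\delta\|\tilde x\|_\Omega$ of the infimum. Since $x^*$ is a competitor,
$$\|x_{j+1}-x^*\|_\Omega\le3\|\tilde x-x^*\|_\Omega+\sqrt\delta\|x^*\|_\Omega\le\tfrac12\|x_j-x^*\|_\Omega+O(\|g\|_\Omega)+\sqrt\delta\|x^*\|_\Omega.$$
After $O(\log(1/\delta))$ rounds, (1) holds. Divide the failure probability $p$ among the rounds. The sample positions do not depend on $x_j$, and $\mathcal Q_\Omega(2k)\le4\mathcal Q_\Omega(k)$. ∎

## 7 Conclusion and future directions

Without a duration requirement, the sample complexity of planar signal estimation is determined, up to polylogarithmic factors, by the area of the wet part of the window. On a disc, the nearly linear bound of [JLS23] cannot be kept under the guarantee (1). Three questions remain.

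**Running time.** Theorem 6.2(b) has no bound on its running time. Can a $k$-sparse output, or polylogarithmic dependence on $1/\delta$, be obtained in time $\widetilde O(\mathcal Q_\Omega(k))$?

**The critical duration.** Theorem 3.4 holds when $\eta T$ is a small constant. What is the largest value of $\eta T$ at which the disc still needs $k^{4/3}$ samples?

**Higher dimensions.** The geometry in Section 5 is planar. We do not have a formula covering all convex windows in dimension $d\ge3$.
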